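# A Long-Time Diffusion Approximation Theory of Momentum SGD on Arbitrary Analytic Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum stochastic gradient descent (MSGD) with step size $\eta$ and momentum $\mu$ is commonly modeled by a diffusion that depends only on the equivalent step size $\alpha=\eta/(1-\mu)$. Standard justifications cover about $1/\alpha$ iterations. Those for longer runs assume convexity or a nondegenerate manifold of minima. We prove that the model stays valid for $\exp(\alpha^{-c})$ iterations on *every* coercive real analytic objective, for general state-dependent noise with positive definite covariance. The error is a power of $\alpha$ times a power of the *logarithm* of the number of iterations. Saddle points may be degenerate, and the minima may form a singular set. Consequently, over this whole horizon, a fixed momentum acts only by rescaling the step size: it does not otherwise change when saddles are left or which minima are selected.

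## 1 Introduction

Consider minimizing a nonconvex function $f:\mathbb R^d\to\mathbb R$ from noisy gradients $\nabla f(x)+\xi(x,\omega)$. Given independent samples $\omega_k$, MSGD iterates
$$x_{k+1}=x_k-\eta\big[\nabla f(x_k)+\xi(x_k,\omega_k)\big]+\mu(x_k-x_{k-1}),\qquad x_{-1}=x_0 .\tag{1.1}$$
The case $\mu=0$ is vanilla SGD (VSGD).

Liu, Chen, Zhou and Zhao (2018) analyzed (1.1) through an ODE limit and through SDE limits near strict saddles and isolated minima. In each regime MSGD behaves like VSGD with step size $\alpha=\eta/(1-\mu)$. This suggests one global model,
$$dX_t=-\nabla f(X_t)\,dt+\sqrt\alpha\,\Sigma(X_t)^{1/2}dW_t,\qquad X_0=x_0,\tag{1.2}$$
where $\Sigma$ is the noise covariance. They left open a nonasymptotic theory, the case of connected optima, and the effect of momentum on the selection of flat minima. These all lead to one question:

***Does the diffusion describe the whole run of the algorithm on a general nonconvex landscape?***

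The difficulty is the length of the run. Gronwall's inequality gives errors of order $e^{Cn\alpha}$ times a power of $\alpha$ after $n$ iterations. Motion along a set of minima needs $\alpha^{-2}$ iterations, and leaving a singular point or a degenerate saddle can need higher powers of $1/\alpha$. Ergodicity does not close the gap, because mixing between wells takes time exponential in $1/\alpha$.

We answer the question positively. For analytic $f$, the two processes can be coupled so that
$$\mathbb P\big(|x_n-X_{n\alpha}|>\alpha^{9/10}\big)\le \frac{C\alpha^{1/28}}{1-\mu}\log^p(n/\alpha).$$
The precision $\alpha^{9/10}$ is much finer than the size $\sqrt\alpha$ of the random fluctuations. The proof rests on two facts.

- *MSGD is shadowed by a diffusion with a tiny extra drift.* This drift is statistically undetectable for slightly more than $\alpha^{-2}$ iterations. Here $f$ only needs to be smooth.
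- *By then the diffusion has forgotten almost everything.* For analytic $f$, it has only polylogarithmically many distinguishable states at that time scale. Such a process cannot accumulate small errors.

Section 2 states the assumptions. Section 3 compares trajectories, and Section 4 gives the long-time theorem. Section 5 treats flat minima, and Section 6 discusses earlier work and limitations. The appendices contain the complete proofs.

## 2 Momentum SGD

We study (1.1) with $\mu\in[0,1)$, $\alpha=\eta/(1-\mu)\le1/2$ and i.i.d. samples $\omega_k$.

**Assumption 2.1.**

- *Objective:* $f$ is $C^\infty$, and $f(x)\to\infty$ as $|x|\to\infty$.
- *Oracle:* $\mathbb E\,\xi(x,\omega)=0$. On each ball, $\xi(\cdot,\omega)$ is bounded and Lipschitz, uniformly in $\omega$.
- *Nondegeneracy:* $\Sigma(x)=\mathbb E\,\xi(x,\omega)\xi(x,\omega)^\top$ is positive definite for every $x$.

The noise may be discrete, skewed and anisotropic. For a smooth finite sum the second condition is automatic, and an arbitrarily small bounded perturbation ensures the third.

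**Assumption 2.2.** $f$ is real analytic.

This covers polynomial objectives, and networks with analytic activations and losses trained with weight decay. We assume nothing about the critical points.

Constants $C,c>0$, including those hidden in $\lesssim$, may depend on $f$, the oracle and $x_0$. Unless stated otherwise, they do not depend on $\eta$, $\mu$ or $n$.

## 3 Analyzing Trajectories by Shadowing

**Theorem 3.1.** *Under Assumption 2.1, for every $n\ge1$ there is a coupling of (1.1) and (1.2) such that*
$$\mathbb P\Big(\max_{k\le n}|x_k-X_{k\alpha}|>\alpha^{9/10}\Big)\le\frac{C\alpha^{1/28}}{1-\mu}\,(1+\alpha^2n)^{1/2}\log^2(n/\alpha).$$

*Proof Sketch.* We couple the gradient noise with a Brownian motion and add to (1.2) a feedback drift that pulls it toward the iterates. By Girsanov's theorem, a constant feedback gain becomes detectable after about $\alpha^{-2}$ iterations. A much smaller gain suffices where the gradient is small and the Hessian is almost positive semidefinite. The diffusion spends almost all its time at such points. See Appendix B for the proof. ∎

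For fixed $\mu$, the theorem covers $\alpha^{-2-1/14}$ iterations, up to logarithms. The small margin beyond $\alpha^{-2}$ is what makes the next step possible.

## 4 Analyzing Long-Time Dynamics by Domination

**Theorem 4.1 (Main result).** *Under Assumptions 2.1 and 2.2, there is $p=p(d)$ such that, for every $n\ge1$, the variables $x_n$ and $X_{n\alpha}$ can be coupled with*
$$\mathbb P\big(|x_n-X_{n\alpha}|>\alpha^{9/10}\big)\le\frac{C\alpha^{1/28}}{1-\mu}\log^p(n/\alpha).$$

*Proof Sketch.* We use a Lipschitz stratification to construct test functions whose derivative along $\nabla f$ is prescribed (Appendix C). They show that $f(X_t)$ is almost always within $O(\alpha\log\frac1\alpha)$ of a critical value. They also provide coordinates along each stratum in which $X$ is nearly Brownian.

It follows that, at times of order $1/\alpha$, the transition kernels from all starting points are essentially bounded by one measure $\nu$ of polylogarithmic mass (Appendix D).

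We then consider the martingale $\mathbb E[\varphi(X_{n\alpha})\mid X_t]$, sampled at roughly that time scale. Domination implies that its expected *total variation* is polylogarithmic. The shadowing error in each period is a small multiple of the martingale's absolute increment, so the errors have a small sum (Appendix E). ∎

**Corollary 4.2 (The role of momentum).** *Fix momenta $\mu,\mu'$ and batch sizes $b,b'$. Run MSGD twice from $x_0$, averaging $b$ and $b'$ oracle calls per step, with*
$$\frac{\eta}{(1-\mu)b}=\frac{\eta'}{(1-\mu')b'}=\alpha,\qquad nb=n'b'\le\exp(\alpha^{-c}).$$
*Then $x_n$ and $x'_{n'}$ can be coupled to lie within $C\alpha^{9/10}$ of each other with probability at least $1-C\alpha^{1/30}$. Here $C$ also depends on $\mu,\mu',b,b'$.*

*Proof.* The first run has equivalent step size $b\alpha$ and covariance $\Sigma/b$. Its diffusion is therefore (1.2), observed at time $nb\alpha$. The same holds for the second run. Apply Theorem 4.1 to both and compose the couplings. ∎

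Thus the probability of having left a given saddle region, or of lying in a given basin, is asymptotically the same for MSGD and for VSGD at the equivalent step size. The linear scaling rule for batch sizes holds over the same horizon.

## 5 Example: Selection of Flat Minima

Theorem 4.1 transfers facts about the diffusion to the algorithm, even when the minimizers form a singular set.

**Corollary 5.1.** *Suppose in addition that $\Sigma\equiv s^2I$ and that every sublevel set of $f$ is connected. Fix $\mu$. Let $\pi$ be the probability measure on $\{f\le f(x_0)+1\}$ with density proportional to $\exp(-2f/(\alpha s^2))$. There is $q$ such that, for $\alpha^{-q}\le n\le\exp(\alpha^{-c})$, the iterate $x_n$ can be coupled with a sample of $\pi$ to within $\alpha^{9/10}$, with probability at least $1-C\alpha^{1/30}$.*

*Proof.* Pass to a torus as in Appendix A, with $\psi$ smooth. The diffusion is then reversible with respect to the Gibbs measure, which is exponentially close to $\pi$. Its spectral gap is at least $c\alpha^{C}e^{-2m/(\alpha s^2)}$, where $m$ is the largest barrier separating a point from a global minimizer (Holley, Kusuoka and Stroock, 1989). Connected sublevel sets give $m=0$. The relative density at time $\alpha$ is at most $e^{C/\alpha}$, so mixing takes polynomial time. Now apply Theorem 4.1. ∎

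Near a minimizer, $\int e^{-(f-\min f)/T}$ has order $T^{\lambda}|\log T|^{k-1}$, where $\lambda$ is the local learning coefficient (Watanabe, 2009). Hence MSGD concentrates on the minimizers with the smallest $\lambda$, which are the flattest in the sense of volume. The noise need not be Gaussian, and the selected minimizers do not depend on $\mu$.

## 6 Discussions

• **Related Literature.** The closest results are as follows.

| | Landscape | Iterations covered |
|---|---|---|
| Liu et al. (2018) | strict saddles, isolated minima | separate limits on the scale $1/\alpha$ |
| Li, Tai and E (2019) | smooth | $O(1/\alpha)$ |
| Yuan et al. (2016); Feng et al. (2020) | (locally) strongly convex | all |
| Katzenberger (1991); Li, Wang and Arora (2022); Wang et al. (2024) | nondegenerate manifold of minima | $O(1/\alpha^2)$ |
| Theorem 3.1 | smooth | almost $\alpha^{-2-1/14}$ |
| Theorem 4.1 | analytic | $\exp(\alpha^{-c})$ |

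Yuan et al. and Wang et al. prove the equivalence of MSGD and VSGD in their settings. Nonconvex bounds based on ergodicity (Raginsky et al., 2017; Cheng et al., 2020) have constants exponential in the inverse temperature, which here is $1/\alpha$. Azizian et al. (2024) point out this obstacle and study the long run through large deviations instead.

• **Sources of the Technique.** Feedback followed by a change of measure is the generalized coupling method (see Kulik and Scheutzow, 2020). Lemma B.1 uses the improve-or-localize principle of Jin et al. (2018). Drusvyatskiy and Larsson (2015) construct $C^1$ functions with gradients tangent to a stratification, whereas we need second-order bounds at every scale. We glue with the regularized maximum from complex analysis. Appendix E is related in spirit to the weight lemma of Braverman et al. (2014) and to the perturbation bound of O'Cinneide (1993).

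• **Necessary Restrictions.** The dependence on $n$ cannot be removed. Take an even double well on $\mathbb R$ whose barrier has slope greater than $1$, with $\xi=\pm1$ and $\mu=0$. For small $\alpha$, the algorithm started at a minimum never changes wells. The diffusion equilibrates between the wells in time $e^{C/\alpha}$.

The dependence on $\mu$ cannot be removed either. If $1-\mu=\kappa^2\alpha$, then (1.1) discretizes $\ddot x+\kappa\dot x+\nabla f(x)=0$ and does not follow the gradient flow.

• **What Remains Open.** The exponent $1/28$ is not optimized, and the constants are not explicit in $f$. Beyond the horizon of Theorem 3.1 we compare marginal laws, not whole paths. We do not cover degenerate noise. For analytic objectives, an advantage of momentum beyond rescaling must come from outside our regime, for example from large steps, degenerate noise, or $\mu\to1$ as $\eta\to0$.

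## Appendix A. Summary of Tools

Write $L=\log(1/\alpha)$. We may assume that $\alpha$ is small.

**Reduction to a torus.** By Sard's theorem, there is a compact interval $J$ of regular values above $f(x_0)+1$. Replace $f$ by $\psi\circ f$, where $\psi$ is nondecreasing, $C^3$, piecewise polynomial, equal to the identity up to $\max J+1$, and eventually constant. Extend the result periodically from a large cube, near whose boundary it is constant. Extend $\xi$ by composing it with a periodic Lipschitz map that is the identity on $\{f\le\max J+1\}$.

For a process with drift $-\nabla f+o(1)$ and the noise of (1.2), $e^{cf/\alpha}$ is a supermartingale while $f\in J$. Such a process crosses $J$ before time $t$ with probability $O((1+t)e^{-c'/\alpha})$. This applies to $X$ and to the process $Y$ below, which shadows MSGD.

It therefore suffices to work on the torus. There $f$ is $C^3$, and under Assumption 2.2 it is subanalytic. Let $P_t$ and $\mathcal A$ be the semigroup and generator of $X$.

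We use the following known results.

**(A1) Strong approximation** (Zaitsev, 1998). Let $\zeta_1,\dots,\zeta_m$ be independent, centered, uniformly bounded vectors with identity covariance. They can be coupled with i.i.d. standard Gaussian vectors so that all partial sums differ by at most $C(\log m+\lambda)$, with probability at least $1-e^{-\lambda}$.

**(A2) Parabolic estimates** (Friedman, 1964; Stewart, 1974). After space and time are divided by $\alpha$, the generator is uniformly elliptic with bounded Lipschitz coefficients. Hence $P_\alpha(x,\cdot)$ has density at most $C\alpha^{-d}e^{-c|x-y|^2/\alpha^2}$. Also, $\|(\zeta-\mathcal A)^{-1}\|\le C/|\zeta-C/\alpha|$ in supremum norm on the sector $|\arg(\zeta-C/\alpha)|\le\pi/2+c$.

**(A3) Finiteness** (Yomdin and Comte, 2004). In a bounded subanalytic family, intersections with balls have a bounded number of components. The part of a $j$-dimensional member in a ball of radius $r$ is covered by $C(r/r')^j$ balls of radius $r'\le r$. A $C^1$ subanalytic function on the torus has finitely many critical values.

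**(A4) Uniformization** (Bierstone and Milman, 1988). A compact subanalytic set is the image of a compact analytic manifold under an analytic map. The map can be chosen so that finitely many given analytic functions become, in local coordinates, either zero or a monomial times a nonvanishing function.

**(A5) Lipschitz stratification** (Nguyen and Valette, 2016; Halupczok and Yin, 2018, Theorem 1.3.5; with Parusiński, 1988, Proposition 1.5). A bounded subanalytic family of compact $d$-dimensional sets has a subanalytic family of closed filtrations $S_0\subset\dots\subset S_d$, where $S_d$ is the set and $S_j\setminus S_{j-1}$ is a $j$-manifold or empty. The filtrations have the following property, with a uniform $C$. For $j\ge1$, every tangent vector $e$ at $y\in S_j\setminus S_{j-1}$ equals $v(y)$ for a vector field $v$ on the ambient space that is tangent to all strata and satisfies $\operatorname{Lip}v\le C|e|/\operatorname{dist}(y,S_{j-1})$. We use this only when $S_0\ne\emptyset$.

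**(A6) Whitney–Glaeser extension.** Let $b$ be a vector field on a set $\Gamma$ with $\operatorname{Lip}b\le K$ and $|b(y)\cdot(y'-y)|\le K|y'-y|^2$. Then some function $q$ has $q=0$ and $\nabla q=b$ on $\Gamma$, with $\operatorname{Lip}\nabla q\le CK$.

**(A7) Square function** (Burkholder, 1988). For a martingale $M$ and $1<p\le2$,
$$\big\|(\textstyle\sum_i|\Delta M_i|^2)^{1/2}\big\|_p\le(p-1)^{-1}\|M_m-M_0\|_p .$$

## Appendix B. Proof of Theorem 3.1

Put
$$\lambda=C_0\log(n/\alpha),\qquad\gamma=\alpha^{1/14},\qquad\beta=\alpha\lambda/(1-\mu),$$
with $C_0$ large. A quantity is *negligible* if it is at most $(n/\alpha)^Ce^{-\lambda}$. We assume $\sqrt\gamma\,\lambda^2\le1-\mu$, since both theorems are trivial otherwise.

Divide time into *blocks* of length $\tau$, where $\tau$ is a multiple of $\alpha$ close to a small constant. A point is *good* if $|\nabla f|\le\gamma$ and $\nabla^2f\succeq-\gamma I$ there, and *bad* otherwise. A block is good or bad according to the position of the process at its start. Below, $T\le n+\alpha^{-2}$ is a multiple of $\tau$.

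**Lemma B.1.** *From any initial point, outside a negligible event, $X$ has at most $C\gamma^2(T+1/\alpha)$ bad blocks in $[0,T]$.*

*Proof.* Itô's formula for $f$ and the exponential martingale inequality give $\int_0^T|\nabla f|^2\lesssim1+\alpha T$ outside a negligible event.

Divide time into windows of length $w=2L/\gamma$. Call a window *quiet* if $\int|\nabla f|^2\le\alpha w/\gamma^2$ on it and $X$ stays within $\rho=2\sqrt\alpha\,w/\gamma$ of its initial position. Outside a negligible event, the first condition implies the second. So the other windows have total length $\lesssim\gamma^2(T+1/\alpha)$.

In a quiet window, the gradient and the variation of the Hessian are $O(\rho)=o(\gamma)$. If the window contains a bad point, the Hessian at its start therefore has an eigenvalue $-h\le-\gamma/2$, with unit eigenvector $e$. Restart time there. If the window is quiet, variation of constants gives, outside a negligible event,
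$$e^{-hw}\langle e,X_w-X_0\rangle=\text{const}+\sqrt\alpha\int_0^we^{-ht}\langle e,\Sigma(X_0)^{1/2}dW_t\rangle+O\big(\rho^2/h+\rho\sqrt{\alpha\lambda/h}\big).$$
The left side is at most $\alpha\rho$ in modulus. The Gaussian term has standard deviation $\gtrsim\sqrt{\alpha/h}$. So such a window is quiet with conditional probability $O(\rho^2/\sqrt{\alpha\gamma}+\rho\sqrt\lambda)\le\gamma^2$.

By Chernoff's bound, quiet windows of this kind have total length $\lesssim\gamma^2T+\lambda w$. ∎

**Lemma B.2.** *Suppose that $\vartheta=C\sqrt\gamma\,\lambda^2(1+\alpha T)^{1/2}/(1-\mu)$ is at most $1$. There is a continuous process $Y$ with $Y_0=x_0$ such that $\max_{k\le n}|x_k-Y_{k\alpha}|\le\alpha^{9/10}$ outside a negligible event. Moreover, for every $i$ and every measurable set $E$ of paths on $[0,T]$,*
$$\big|\mathbb P(Y_{iT+\cdot}\in E\mid\text{past})-\mathbb P_{Y_{iT}}(X\in E)\big|\le\vartheta\,\mathbb P_{Y_{iT}}(X\in E)+Ce^{-\lambda}.\tag{B.1}$$

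*Proof.* Let $z_k=x_k+\frac{\mu}{1-\mu}(x_k-x_{k-1})$. Then
$$z_{k+1}=z_k-\alpha[\nabla f(x_k)+\xi(x_k,\omega_k)],\qquad|z_k-x_k|\lesssim\beta .$$

• **Construction.** Consider block $i$, with time restarted at $0$. Let $y(t)$ be the gradient flow from the point of a fixed $\alpha$-net nearest to the current $z$. Given the past, the vectors $\zeta_k=\Sigma(y(k\alpha))^{-1/2}\xi(y(k\alpha),\omega_k)$ satisfy (A1). So there is a Brownian motion $W$ on the block, independent of the past, such that
$$\max_k\Big|\alpha\sum_{l<k}\zeta_l+\sqrt\alpha\,W_{k\alpha}\Big|\lesssim\alpha\lambda$$
outside a negligible event. Let $D_i=z-Y$ at the start of the block, and define
$$dY=\big(-\nabla f(Y)+\gamma_iD_i\big)dt+\sqrt\alpha\,\Sigma(Y)^{1/2}dW .$$
Take $\gamma_i=C_1\gamma$ if the block is good for $Y$, and $\gamma_i=1/(2\tau)$ otherwise.

Switch the feedback off permanently if $|D_i|$ exceeds $R=C_2\beta\sqrt{\lambda/\gamma}$, or if the number of bad blocks in the current period of length $T$ exceeds the bound in Lemma B.1. Note that $R\lesssim\alpha^{13/14}$.

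• **Change of measure.** Use the filtration generated by $W$ and by the samples of completed blocks. In it, $W$ is Brownian and the feedback is adapted. On each period,
$$\alpha^{-1}\int|\gamma_iD_i|^2dt\lesssim\alpha^{-1}R^2\gamma^2(T+1/\alpha)\le c\,\vartheta^2/\lambda .$$
So the Girsanov density lies within $\vartheta$ of $1$, except with probability $Ce^{-\lambda}$ under either measure. This proves (B.1). By (B.1) and Lemma B.1, the second reason for switching off has negligible probability.

• **Contraction.** Suppose the feedback is on. Within the block, let
$$N(t)=-\alpha\sum_{l\alpha<t}\xi(x_l,\omega_l)-\sqrt\alpha\int_0^t\Sigma(Y)^{1/2}dW .$$
Outside a negligible event, both $x$ and $Y$ stay within $C\sqrt{\alpha\lambda}$ of $y$. By the martingale inequalities, replacing them by $y$ in $N$ then costs $O(\alpha\lambda)$. Summation by parts and the coupling give $\sup|N|\lesssim\alpha\lambda$. Also, $N(\tau)$ has conditional mean zero. We have
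$$D_{i+1}=(1-\gamma_i\tau)D_i-I+N(\tau),\qquad I=\int_0^\tau\big[\nabla f(x_{\lfloor t/\alpha\rfloor})-\nabla f(Y_t)\big]dt .$$

In a bad block, $|I|\lesssim\tau(|D_i|+\beta)$, so $|D_{i+1}|\le\frac34|D_i|+C\beta$.

In a good block, all the Hessians involved equal $A+O(\gamma)$ for one matrix $A\succeq0$. Gronwall's inequality gives
$$I=\tau A(D_i+e)+O\big(\gamma\tau(|D_i|+\beta)\big),\qquad|e|\lesssim\tau|AD_i|+\gamma_i|D_i|+\beta .$$
Expand $|D_{i+1}|^2$ and use $\langle D_i,AD_i\rangle\ge c|AD_i|^2$. For $\tau$ small and $C_1$ large, both kinds of block satisfy
$$|D_{i+1}|^2\le(1-\gamma\tau)|D_i|^2+2\langle D_i,N(\tau)\rangle+C\beta^2 .$$

Iterate this inequality and apply Azuma's inequality. Truncating $N(\tau)$ at $C\alpha\lambda$ changes its mean by at most $\alpha^3$. Up to the first violation of $|D_i|\le R$, we obtain
$$|D_i|^2\le C\beta^2/\gamma+CR\beta\sqrt{\lambda/\gamma}.$$
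This is less than $R^2$ when $C_2$ is large. So, outside a negligible event, no violation occurs and $|x_k-Y_{k\alpha}|\le CR\le\alpha^{9/10}$. ∎

For Theorem 3.1, take the smallest admissible $T\ge n\alpha$. By (B.1), the path laws of $Y$ and $X$ are within $C\vartheta$ in total variation. A maximal coupling completes the proof. ∎

## Appendix C. Test Functions for Analytic Landscapes

Fix a critical value $c_*$ and a level $c$ near it, and put $F=f-c$. Identify $\mathbb R^d$ with $\{x_{d+1}=0\}\subset\mathbb R^{d+1}$, and extend $F$ independently of $x_{d+1}$. Let $R_0$ be the diameter of the period cell, and let $Q$ be a much larger cube.

Apply (A5), with parameter $c$, to the union of $Q$, the graph of $F$ over $Q$, and one isolated point. Put $S_{-1}=\emptyset$ and $S_{d+1}=\mathbb R^{d+1}$. Write $P_y$ and $N_y$ for the tangential and normal projections at $y$.

Call a Lipschitz vector field *stratified* if it is tangent to all strata. Over the interior of $Q$, such a field is tangent to both the hyperplane and the graph. This holds on a dense set, and hence everywhere by continuity. Comparing its values at $(x,0)$, $(x,F(x))$ and $(x,x_{d+1})$ gives
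$$|\nabla F\cdot v|\lesssim\operatorname{Lip}(v)\,(|F|+|x_{d+1}|).\tag{C.1}$$

Fix a small $\varepsilon$. A *list* is a finite family of lengths $t_i>0$ with rational *exponents* $a_i$. It is *$H$-consistent* if, for all integers $|q_i|\le H$,
$$\Big|\sum q_i\log t_i\Big|\le H\log(1/\varepsilon)\quad\Longrightarrow\quad\sum q_ia_i=0 .$$
Informally, the lengths can be dilated at the rates $a_i$ without breaking any approximate monomial relation among them. A list with zero exponents is always consistent.

**Proposition C.1.** *There are $H,C,\varepsilon_0,c_0>0$ with the following property. For $|c-c_*|\le c_0$, each $z$ in the period cell has at most $d+2$ "base lengths", depending only on $z$ and $c$. Let $\varepsilon\le\varepsilon_0$, $\ell\le R_0$, $\Lambda>0$ and $a\in\{0,1\}$. Let $\sigma$ be a ratio of integers bounded by $H$. Suppose that:*

- *the base lengths with exponent $0$, together with $(\ell,a)$ and $(\Lambda,\sigma)$, form an $H$-consistent list;*
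- *$g$ is a quadratic polynomial with $\|\nabla^2g-aI\|\le\varepsilon$, and $\nabla g(z)=v(z)$ for a stratified $v$ with $\operatorname{Lip}v\le\varepsilon$.*

*Then there is a function $h$ on $B(z,\ell)$ such that*
$$|h-g|\le\varepsilon\ell^2/100,\qquad|\nabla h-\nabla g|\le C\varepsilon\ell,\qquad\operatorname{Lip}\nabla h\le C,$$
$$|\nabla f\cdot\nabla h-\sigma F|\le C\varepsilon\Lambda\quad\text{wherever }|F|<\Lambda .\tag{C.2}$$

### C.1 Lists and motions

**Lemma C.2.** *Given $H$, there is $H'$ such that every $H'$-consistent list admits a step function $a(t)$ with these properties.*

1. *Appending $(t,a(t'))$ gives an $H$-consistent list whenever $\varepsilon\le t/t'\le1/\varepsilon$.*
2. *We have $a(t)=a_i$ for $\varepsilon^2\le t/t_i\le\varepsilon^{-2}$.*
3. *Consecutive jumps have ratio at least $\varepsilon^{-2}$.*
4. *The values have the form $\sum q_ia_i/q_0$, with integers bounded by $H$.*

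*Proof.* For $1\le q_0\le H$ and $|q_i|\le H$, mark the point $\sum q_i\log t_i/q_0$ with the label $\sum q_ia_i/q_0$. If $H'=H^2(2H+4)$, marks within $(2H+4)\log(1/\varepsilon)$ of each other have equal labels. Let $a(t)$ be the label of the mark nearest to $\log t$.

A relation involving the new length $t$ supplies a mark within $(H+1)\log(1/\varepsilon)$ of $\log t'$. That mark has label $a(t')$, which proves the first property. The others follow from the construction. ∎

A *chain* is a sequence $p_0,\dots,p_m$ in a fixed bounded set whose steps $\Delta_i=p_{i+1}-p_i$ have their lengths in the list, with exponents $a_i$. A *motion* of the chain consists of vectors $E_i$, tangent to the stratum at $p_i$, such that
$$|E_{i+1}-E_i-a_i\Delta_i|\le\varepsilon|\Delta_i| .$$
From now on, every list contains $(|c-c_*|,0)$ when $c\ne c_*$.

**Lemma C.3.** *Given $m$, there are $H$ and $c_0$ such that, for $|c-c_*|\le c_0$, every chain of $m$ steps with an $H$-consistent list has a motion. Here $\varepsilon$ must be small in terms of the size of the exponents. If the list contains $(|F(p_m)|,\sigma')$, we may also require $|\nabla F\cdot E_m-\sigma'F|\le\varepsilon|F|$ at $p_m$.*

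*Proof.* Partition the set of configurations $(p_0,\dots,p_m,F(p_m),c)$ into finitely many locally closed subanalytic cells, on each of which every $p_i$ lies in a stratum of fixed dimension. Apply (A4) to the closure of each cell and to the functions $|\Delta_i|^2$, $F(p_m)$ and $c-c_*$.

In local coordinates $u$, each of $\Delta_i$, $F(p_m)$ and $c-c_*$ is then zero or has the form $u^{k_i}G_i(u)$, with $G_i$ analytic and nonvanishing. For $\Delta_i$, this holds because an analytic function bounded by a monomial is divisible by it. In a chart centered over $c_*$, a change of one coordinate makes $c-c_*$ exactly a signed monomial or zero. Finitely many such charts cover $|c-c_*|\le c_0$.

Let $u$ represent our configuration, and let $I=\{l:|u_l|\le\varepsilon^2\}$. Form the matrix $(k_{il})_{l\in I}$, with one row for each of the listed quantities. Its left kernel has a bounded integer basis. Each basis vector $q$ satisfies $|\sum q_i\log t_i|\lesssim\log(1/\varepsilon)$, so consistency gives $\sum q_ia_i=0$. Hence there is a bounded vector $b$, supported on $I$, with $\sum_lk_{il}b_l=a_i$ for every row.

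The curve $u_le^{b_ls}$ keeps $c$ fixed and stays in the cell for small $s$. Its velocities $E_i$ are therefore tangent to the strata. At $s=0$, the derivative of $u^{k_i}G_i$ is $a_iu^{k_i}G_i+O(\varepsilon^2|b|\,|u^{k_i}G_i|)$, as required. ∎

### C.2 Certificates

Define the seminorm
$$\|w\|_{x,r}=\inf_{v\text{ stratified}}\big\{\operatorname{Lip}v+|w-v(x)|/r\big\}.$$
It satisfies
$$\|w\|_{y,r}\le(1+|y-x|/r)\|w\|_{x,r},\qquad\|w\|_{x,r'}\le(r/r')\|w\|_{x,r}\quad(r'\le r).\tag{C.3}$$
Call $(x,r,w)$ *certified* if there is a chain ending at $x$ such that $\|w-E_m\|_{x,r}\lesssim\varepsilon$ for **every** motion of that chain. Two operations preserve this property, with a larger constant.

- **Shift.** If $(r,a)$ is in the list and $|y-x|\lesssim r$, then $(y,r,w+a(y-x))$ is certified. To see this, append $y$ to the chain and $|y-x|$ to the list, using Lemma C.2. Either the new exponent is $a$, or $|y-x|\le\varepsilon r$. In both cases every motion changes by $a(y-x)+O(\varepsilon r)$ along the new step.
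- **Zoom.** If $x\in S_j$ and $r\le\operatorname{dist}(x,S_{j-1})$, then $|N_xw|\lesssim\varepsilon r$, and $(x,r',P_xw)$ is certified for every $r'$. Indeed, motions exist by Lemma C.3. For each of them, $w-E_m=v(x)+e$ with $\operatorname{Lip}v\lesssim\varepsilon$ and $|e|\lesssim\varepsilon r$. Both $E_m$ and $v(x)$ are tangent. By (A5), $P_xe$ extends to a stratified field with Lipschitz constant $O(\varepsilon)$.

A *datum* consists of a ball $B(x,r)$, a quadratic polynomial $g$ with bounded Hessian $A$, and a consistent list containing $(r,a)$ and $(\Lambda,\sigma)$. We require that $(x,r,\nabla g(x))$ be certified and that
$$\|r(A-aI)e\|_{x,r}\lesssim\varepsilon\quad\text{for all unit vectors }e.\tag{C.4}$$
By Shift and (C.4), $(y,r,\nabla g(y))$ is then certified whenever $|y-x|\lesssim r$.

The ball has *type* $(j,N)$ if $\delta=\operatorname{dist}(x,S_{j-1})\ge M_0r$ and $S_j\cap B(x,2r)$ has at most $N$ components. Here $M_0$ is a large constant. By (A3), we only need $N\le N_0$.

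By (A5), $\|P_y-P_{y'}\|\lesssim|y-y'|/\delta$ on $S_j$ near $x$. So each component lies in a *sheet*: a graph over a $j$-ball of radius $20r$, with curvature $O(1/\delta)$. A sheet meets every ball inside $B(x,2r)$ in a connected set, because squared distance is convex in the graph coordinates.

### C.3 Gluing

Suppose that balls $B_\beta=B(x_\beta,r_\beta)$ have bounded overlap, that overlapping balls have comparable radii, and that the balls $B(x_\beta,r_\beta/4)$ cover a region. Let $\nabla G$ be Lipschitz, and let $m\ge\varepsilon$ be a constant multiple of $\varepsilon$. Suppose that functions $h_\beta$ on $B_\beta$ satisfy (C.2) and
$$\Big|h_\beta-G-m\big(\tfrac12r_\beta^2-|\cdot-x_\beta|^2\big)\Big|\le\frac{mr_\beta^2}{20},\qquad|\nabla h_\beta-\nabla G|\lesssim\varepsilon r_\beta,\qquad\operatorname{Lip}\nabla h_\beta\lesssim1 .$$
With independent variables $U_\beta$ having a fixed smooth density supported in $[-1,1]$, put
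$$h=\mathbb E\max_\beta\{h_\beta+mr_\beta^2U_\beta/20\}.$$

The $\beta$th term exceeds $G$ on $B(x_\beta,r_\beta/4)$ and is less than $G$ outside $B(x_\beta,0.8r_\beta)$. So $h$ is locally a smooth function of boundedly many $h_\beta$, and $\nabla h$ is a convex combination of their gradients. The weights depend only on the differences $h_\beta-G$, so their gradients are $O(1/r_\beta)$. Hence $h$ satisfies (C.2), and locally
$$|h-G|\lesssim mr_\beta^2,\qquad|\nabla h-\nabla G|\lesssim\varepsilon r_\beta,\qquad\operatorname{Lip}\nabla h\lesssim1 .$$
The constant in the first bound depends only on the covering.

### C.4 Proof of Proposition C.1

We prove the following claim by induction on the type, from larger $j$ to smaller $j$, and for fixed $j$ from smaller $N$ to larger $N$.

*For every datum and every $\kappa>0$, there is $h$ on $B(x,r)$ with $|h-g|\le\kappa\varepsilon r^2$, $|\nabla h-\nabla g|\lesssim\varepsilon r$ and $\operatorname{Lip}\nabla h\lesssim1$, such that (C.2) holds where $|F|<\Lambda$ and $|x_{d+1}|<\Lambda$.*

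The required level $H$ depends only on the type and on the lengths of the list and chain. Each step appends at most three entries, so Lemmas C.2 and C.3 determine $H$ recursively. The other constants, including the upper bound on $\varepsilon$, may also depend on $\kappa$, on the constants of the datum, and on the numerators and denominators of its exponents.

• **Type $j=d+1$.** Take $h=g$. At a point $y$ with $F(y)\ne0$, append $|F(y)|$ to the list. Its exponent is $\sigma$ unless $|F(y)|\le\varepsilon\Lambda$. Take the motion from Lemma C.3. As in Zoom, $\nabla g(y)-E_m$ is the value of a stratified field with Lipschitz constant $O(\varepsilon)$. Now (C.1) gives (C.2). Points with $F=0$ follow by continuity, or lie in an open set where $F$ and $\nabla F$ both vanish.

• **Type $(j,0)$, $j\le d$.** Cover the ball by balls of radius $\theta r$, with $\theta$ small. They have type $(j+1,N_0)$. By (C.3), the polynomials $g+\varepsilon(\frac12r_\beta^2-|\cdot-x_\beta|^2)$ give data on them. Apply the induction hypothesis and glue with $G=g$. The resulting error $|h-g|$ is $O(\theta^2\varepsilon r^2)$.

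• **Type $(j,N)$, $N\ge1$.** Choose a sheet $\Gamma$ and put $\rho=\operatorname{dist}(\cdot,\Gamma)$.

*Step 1: make the gradient tangent to $\Gamma$.* Let $b(y)=N_y\nabla g(y)$ on $\Gamma$. Zoom gives $|b|\lesssim\varepsilon r$.

For $y,y'\in\Gamma$, append $r'=|y'-y|$ to the list, with exponent $a'$. Zoom at $y$ to scale $r'$, shift to $y'$, and zoom again. This gives
$$\big|N_{y'}\big(\nabla g(y)-b(y)+a'(y'-y)\big)\big|\lesssim\varepsilon r'.$$
By (C.4), $|N_{y'}(A-aI)(y'-y)|\lesssim\varepsilon r'$. Also $|N_{y'}(y'-y)|\lesssim r'^2/\delta$, and $a'=a$ unless $r'\le\varepsilon r$. Hence $|b(y')-N_{y'}b(y)|\lesssim\varepsilon r'$.

The curvature bound now gives $\operatorname{Lip}b\lesssim\varepsilon$ and $|b(y)\cdot(y'-y)|\lesssim\varepsilon r'^2$. Apply (A6), and cut off the resulting function at distance $\theta r$ from $\Gamma$. We obtain $q$ with $\nabla q=b$ on $\Gamma$ and
$$|q|\lesssim\theta\varepsilon r^2,\qquad|\nabla q|\lesssim\varepsilon r,\qquad\operatorname{Lip}\nabla q\lesssim\varepsilon/\theta .$$
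These three constants do not depend on $\theta$.

*Step 2: solve on shells.* Let $\rho_1>\dots>\rho_s$ be the jumps of $a(\cdot)$ below $r$. Let $a_0=a,a_1,\dots,a_s$ be its successive values. Then $\rho_1\le\varepsilon^2r$. Set $\rho_0=r$ and $\rho_{s+1}=0$. On the shell $\rho_{i+1}/10<\rho<10\rho_i$, put
$$G_i=g-q+(a_i-a)\rho^2/2 .$$

Cover the part of this shell in $B(x,r)$ by balls of radius $r_\beta=\theta\rho(x_\beta)$. Their doubles miss $\Gamma$, so they have type $(j,N-1)$. For one such ball, append $(r_\beta,a_i)$ to the list. Let $y$ be the point of $\Gamma$ nearest to $x_\beta$. Let $g_\beta$ be the quadratic polynomial with the value and gradient of $G_i$ at $x_\beta$, and with Hessian $A'=A+(a_i-a)N_y$.

We check that $g_\beta$ gives a datum. First,
$$A'-a_iI=(A-aI)-(a_i-a)P_y .$$
The first term satisfies (C.4) on the small ball by (C.3). For the second, (A5) gives $\|r_\beta P_ye\|_{y,r_\beta}\lesssim r_\beta/\delta$, which is at most $\varepsilon$ when $i\ge1$. Next,
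$$\nabla G_i(x_\beta)=P_y\nabla g(y)+a_i(x_\beta-y)+(A-aI)(x_\beta-y)+O(\varepsilon\rho/\theta).$$
This vector is certified at scale $r_\beta$, by Zoom at $y$, Shift to $x_\beta$, and (C.4).

On $B_\beta$ we have $\nabla^2(\rho^2/2)=N_y+O(\rho/\delta)$. Thus $|G_i-g_\beta|\le mr_\beta^2/40$ with $m=C\varepsilon/\theta$, where $C$ does not depend on $\theta$. Apply the induction hypothesis to $g_\beta+m(\frac12r_\beta^2-|\cdot-x_\beta|^2)$, with $\kappa=1/40$, and glue. We obtain $h_i$ on the shell, satisfying (C.2), with
$$|h_i-G_i|\lesssim\theta\varepsilon\rho^2,\qquad|\nabla h_i-\nabla G_i|\lesssim\varepsilon\rho .$$
The first constant does not depend on $\theta$.

*Step 3: join the shells.* Near $\rho=\rho_i$, the function $D=(h_i-h_{i-1})/(a_i-a_{i-1})$ equals $\rho^2/2+O(\varepsilon\rho^2)$ and has gradient $O(\rho)$. Choose a smooth $\Theta$ with $0\le\Theta'\le1$ and $|\Theta''|\lesssim\rho_i^{-2}$, such that $\Theta'=1$ below $\rho_i^2/4$ and $\Theta=0$ above $\rho_i^2$.

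The function $h_{i-1}+(a_i-a_{i-1})\Theta(D)$ passes from $h_{i-1}$ to $h_i$ plus a constant of size $O(\rho_i^2)$. Its Hessian is bounded. Its gradient is a convex combination of $\nabla h_{i-1}$ and $\nabla h_i$, so (C.2) is preserved.

Joining all the shells defines $h$ off $\Gamma$. Near $\Gamma$, we have $h-G_s-\text{const}=O(\rho^2)$, with gradient $O(\rho)$ and bounded Hessian. So $h$ extends across $\Gamma$ with Lipschitz gradient, and (C.2) extends by continuity. Since $\rho_1\le\varepsilon^2r$,
$$|h-g|\lesssim\theta\varepsilon r^2+\varepsilon^4r^2,\qquad|\nabla h-\nabla g|\lesssim\varepsilon r .$$
Choosing $\theta$ small, and then $\varepsilon$ small, completes the induction.

• **The initial datum.** Starting at $z$, move repeatedly from a point of $S_j\setminus S_{j-1}$ to a nearest point of $S_{j-1}$, until $S_0$ is reached. The base lengths are these step lengths, together with $|c-c_*|$ if it is nonzero.

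Every motion vanishes on $S_0$. Shifting and zooming back along this chain shows that $(z,\ell,0)$ is certified. Hence so is $(z,\ell,\nabla g(z))$. Every ball has type $(0,N_0)$. Apply the claim to $g+ax_{d+1}^2/2$, and restrict to $\mathbb R^d$. ∎

*Global version.* Take $z$ at the center of the cell, $\ell=R_0$, $a=0$ and $g=0$. Cut off $h$ near the boundary of the cell, where $\nabla f=0$. This gives a function on the torus that satisfies (C.2), with $|h|\lesssim\varepsilon$ and bounded first and second derivatives.

## Appendix D. Domination of the Transition Kernel

Fix a family of at most $\alpha^{-C}$ test functions. Each is defined on a ball of radius $\ell$, or on the torus with $\ell=1$, and has $|\nabla h|\lesssim\ell$ and $\operatorname{Lip}\nabla h\lesssim1$.

Itô's formula (after mollification) and a union bound give an event of probability at least $1-\alpha$ on which
$$\Big|h(X_{s+t})-h(X_s)+\int_s^{s+t}\nabla f\cdot\nabla h\Big|\lesssim\ell\sqrt{\alpha tL}+\alpha t .\tag{D.1}$$
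This holds for every $h$ in the family and every interval in $[0,\alpha^{-2}]$ of length $t\ge\alpha$ that $X$ spends in its domain. We may also assume that $X$ moves by $O(\alpha\sqrt L)$ in time $\alpha$.

Our family contains $f$ and the functions from Proposition C.1 used in the next three lemmas. Their centers $z$ lie in an $\alpha^2$-net or at the center of the cell. Their levels are critical values or values of $f$ on the net, and their scales are dyadic. The three lemmas hold on this event.

**Lemma D.1.** *Let $U\ge\alpha L$, $t\ge\alpha$ and $Ut\le c$. Suppose that, on an interval of length $t$, $f(X)$ oscillates by at most $U$ and stays within $3c_0/4$ of a critical value. Then the path has diameter $O(\sqrt{Ut})$.*

*Proof.* Let $z$ be a net point near the start, and let the level be $f(z)$. Use Proposition C.1 with zero exponents, $g=\varepsilon_0|\cdot-z|^2/2$, $\Lambda\asymp U$ and $\ell\asymp K\sqrt{Ut}$. Reaching distance $\ell/2$ changes $h$ by at least $\varepsilon_0\ell^2/10$. By (D.1), the change is $O(Ut+\ell\sqrt{Ut})$. This is impossible for large $K$. ∎

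**Lemma D.2.** *For all $s\le t\le\alpha^{-2}$, we have $f(X_t)\le f(X_s)+C\alpha L$.*

*Proof.* A *$U$-rise* is a time interval on which $f(X)$ starts at its minimum, ends at its maximum, and increases by $U$. Suppose there is a $U_0$-rise with $U_0$ dyadic and $U_0/(\alpha L)$ a large constant. If its level is at distance at least $c_0/2$ from the critical values, (D.1) with $h=f$ gives a contradiction. So assume that it is near a critical value.

A $U$-rise contains a $U/16$-rise $J_-$ through its lowest levels and a later $U/16$-rise $J_+$ through its highest levels. For $s\in J_-$ and $s'\in J_+$, the average of $f(X)$ on $[s,s']$ is either at least $f(X_s)+U/4$ or at most $f(X_{s'})-U/4$. Therefore either every $s\in J_-$ has the first property for some $s'$, or every $s'\in J_+$ has the second for some $s$. Retain $J_-$ or $J_+$ accordingly, and repeat $2k$ times.

We obtain a time $s_*$ and $k$ nested intervals, all with $s_*$ as the same endpoint. They have lengths $t_i\ge\alpha$ and sizes $U_i$ with $U_{i+1}\le U_i/16$. Let $z$ be a net point near $X_{s_*}$, and let $F=f-f(z)$. On the $i$th interval,
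$$|F|<2U_i,\qquad\pm\int F(X)\ge U_it_i/5 .\tag{D.2}$$
The sign is $+$ if $s_*$ is the left endpoint and $-$ if it is the right endpoint.

Take dyadic $\ell_i\in[K\sqrt{U_it_i},2K\sqrt{U_it_i}]$, with $K$ large. If $\ell_i\le1$, Lemma D.1 confines the path to $B(z,\ell_i)$. Both $\ell_i$ and $U_i$ decrease at least geometrically.

Fix a small $\varepsilon$. Let $v$ collect the logarithms of $R_0$ and of the base lengths of $z$ and of the cell's center. Consider the relations
$$|q_1\log\ell_i+q_2\log(2U_i)+q\cdot v|\le2H^2\log(1/\varepsilon)$$
with integer coefficients bounded by $2H^2$. By monotonicity, each relation with $(q_1,q_2)\ne0$ and $q_1q_2\ge0$ holds for only $O(\log(1/\varepsilon))$ indices. If $k$ is a large constant, some index $i$ satisfies none of them.

For this index, all relations of level $H$ with $(q_1,q_2)\ne0$ have the same ratio $-q_1/q_2\in[1/H,H]$. Otherwise, eliminating $q_2$ would give an excluded relation. Let $\sigma$ be this ratio, or $1$ if there is no such relation. The list with $(\ell_i,1)$ and $(2U_i,\sigma)$ is then consistent.

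If $\ell_i\le1$, apply Proposition C.1 with $g=|\cdot-z|^2/2$. If $\ell_i>1$, use the global version with $\sigma=1$, whose list is also consistent. In both cases $h(X_{s_*})$ is within $O(\varepsilon\ell_i^2)$ of the infimum of $h$. For either sign, (D.1) gives
$$\pm\sigma\int F(X)\lesssim\big(\varepsilon+\sqrt{\alpha L/U_i}\big)U_it_i .$$
Choose $\varepsilon$ small, then $k$, and then $U_0/(\alpha L)$ large. This contradicts (D.2). ∎

From now on, $\Lambda=M\alpha$, where $M$ is a large constant times $L$.

**Lemma D.3.** *The times $t\le\alpha^{-2}$ at which $f(X_t)$ is farther than $\Lambda$ from every critical value are covered by $O(1)$ intervals of length $1/\alpha$.*

*Proof.* Let $c$ be a critical value, and consider a shell $\Delta\le\pm(f-c)\le2\Delta$ with $\Delta$ dyadic and $\Lambda/4\le\Delta\le\Delta_0$. By Lemma D.2, between the first and last visits to the shell we have $\Delta/2\le\pm(f-c)\le3\Delta$.

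If $\Delta_0$ is small, the global version of Proposition C.1 applies with $(4\Delta,1)$ and a fixed small $\varepsilon$. It gives $\pm\nabla f\cdot\nabla h\ge\Delta/4$ during that time. By (D.1), the two visits are $O(1/\Delta)$ apart.

Using $h=f$, the middle part of each gap between critical values takes time $O(1)$. Summing over the shells gives $O(1/\Lambda)\le1/\alpha$ for each gap. ∎

**Proposition D.4.** *There are $t_0=C/\alpha$ and a measure $\nu$, of mass $|\nu|\le CL^{p_1(d)}$, with the following property. For every $x$ and every interval $I\subset[t_0,\infty)$ of length at least $t_0$,*
$$\frac1{|I|}\int_I\big|(P_t(x,\cdot)-\nu)_+\big|\,dt\le\frac18 .$$

*Proof.* By subdivision and the Markov property, we may assume that $I\subset[t_0,3t_0]$.

Call a time $t$ *calm at $c$*, for a critical value $c$, if the event above holds and $|f(X)-c|\le\Lambda$ on $[t-1/\alpha,t]$. By Lemma D.3, when the constant in $t_0$ is large, the expected fraction of times in $I-\alpha$ that are not calm is at most $1/8$.

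Fix $c$ and a point $y$. For $j<d$, let $\delta_j$ be $\operatorname{dist}(y,S_j)$ truncated to $[M^2\alpha,1]$. Put $\delta_d=M^2\alpha$ and $r_j=\delta_j/M$. We claim that
$$\mathbb P_x\big(t\text{ is calm at }c,\ |X_t-y|\le\alpha\big)\lesssim M^{d^2}\prod_{j=1}^d(r_j/r_{j-1})^j=:w_c(y).\tag{D.3}$$

On this event, Lemma D.1 gives
$$|X_{t-\tau}-y|\le K\sqrt{\Lambda\tau},\qquad|f(X_{t-\tau})-c|\le\Lambda\tag{D.4}$$
for $\tau_d\le\tau\le\tau_0$, where $\tau_j=r_j^2/(K^2\Lambda)$. By the Markov property, it suffices to show that (D.4) holds throughout $[\tau_j,\tau_{j-1}]$ with conditional probability $\lesssim M^j(r_j/r_{j-1})^j$. This is trivial unless $\delta_j\le r_{j-1}$, which we now assume.

Apply (A5) at a point of $S_j$ nearest to $y$. This gives $j$ stratified fields with Lipschitz constants $O(1/\delta_{j-1})$. Their values at $y$ lie in $\mathbb R^d$ and are orthonormal up to $O(1/M)$.

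Multiply these fields by a small constant times $\delta_{j-1}$. Apply Proposition C.1 with linear $g$ and zero exponents, and divide by the same factor. We obtain a map $s:B(y,2r_{j-1})\to\mathbb R^j$ with $s(y)=0$. The rows of $Ds$ are almost orthonormal, and
$$\operatorname{Lip}Ds\lesssim1/\delta_{j-1},\qquad|Ds\,\nabla f|\lesssim\Lambda/\delta_{j-1}\quad\text{where }|f-c|\le\Lambda .$$

Let $A=(Ds\,\Sigma\,Ds^\top)(y)$, and let $V_\tau$ be the centered Gaussian density with covariance $\alpha\tau A+r_j^2I$. While (D.4) holds, $s(X)$ has drift $O(\Lambda/\delta_{j-1})$ and covariance rate $\alpha A+O(\alpha\sqrt{\Lambda\tau}/\delta_{j-1})$. At its position,
$$|\nabla V_\tau|\lesssim\frac{\sqrt{\Lambda\tau}}{\alpha\tau}V_\tau,\qquad|\nabla^2V_\tau|\lesssim\frac{M}{\alpha\tau}V_\tau .$$

By the heat equation, $V_\tau(s(X_{t-\tau}))$, viewed in forward time, has relative drift $O\big(M\sqrt{\Lambda/\tau}/\delta_{j-1}\big)$. The integral of this over $\tau\le\tau_{j-1}$ is $O(Mr_{j-1}/\delta_{j-1})=O(1)$.

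The initial value of this process is $\lesssim(\alpha\tau_{j-1})^{-j/2}\lesssim M^{j/2}r_{j-1}^{-j}$. If (D.4) persists, its final value is $\gtrsim r_j^{-j}$. Optional stopping proves (D.3).

Now sum $w_c(y)$ over an $\alpha$-net. There are $O(L^d)$ dyadic ranges for $(\delta_0,\dots,\delta_{d-1})$. Fix one, and apply (A3) successively to $S_0,\dots,S_{d-1},\mathbb R^d$. The corresponding points are covered by $C\prod_j(\delta_{j-1}/\delta_j)^j$ balls of radius $\delta_d$. Each such ball contains $O(M^{2d})$ net points. Hence $\sum_{c,y}w_c(y)\lesssim L^{p_1(d)}$.

Finally, let $\nu$ have density
$$C\alpha^{-d}\sum_{c,y}w_c(y)\,e^{-c'|\cdot-y|^2/\alpha^2}.$$
By (D.3) and (A2), the law of $X_{t+\alpha}$ is at most $\nu$ plus a measure of mass $\mathbb P(t\text{ is not calm})$. For this last step, define calmness using (D.1) only up to time $t$, so that the Markov property applies. ∎

## Appendix E. Proof of Theorem 4.1

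Put $K=C|\nu|^2$, with $C$ large.

**Lemma E.1.** *For $t\ge CKt_0L$, we have $\|\partial_tP_t\|\le CK^2/t$ in supremum norm.*

*Proof.* Let $\omega\ne0$ be real, let $\|g\|_\infty=1$, and put $r=(i\omega-\mathcal A)g$. After multiplying $g$ by a phase, $g(x)=1$ for some $x$.

Choose an interval $I$ starting at $t_0$, made of whole periods $2\pi/|\omega|$, with $t_0\le|I|\lesssim t_0+1/|\omega|$. Put $\delta=\|r\|_\infty\sup I$. Dynkin's formula gives
$$\mathbb E_x|g(X_t)-e^{i\omega t}|^2\le2\delta\qquad(t\in I).$$
So the set $E_t=\{|g-e^{i\omega t}|^2\le8\delta\}$ has $P_t(x,E_t)\ge3/4$. By Proposition D.4, the average of $\nu(E_t)$ over $I$ is at least $5/8$.

Each point belongs to $E_t$ for only a fraction $O(\sqrt\delta)$ of the times. Thus $\delta\gtrsim|\nu|^{-2}$. The right half-plane lies in the resolvent set, so this lower bound yields
$$\|(i\omega-\mathcal A)^{-1}\|\le K(t_0+1/|\omega|).$$

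By a Neumann series, twice this bound holds up to the curve $\zeta=i\omega-[2K(t_0+1/|\omega|)]^{-1}$. In the formula
$$\partial_tP_t=\frac1{2\pi i}\int\zeta e^{\zeta t}(\zeta-\mathcal A)^{-1}d\zeta,$$
follow this curve for $|\omega|\le C/\alpha$, and then follow rays in the sector of (A2). The integrand is bounded near $0$. The part with $|\omega|\le1/t_0$ contributes $O(K^2/t)$. The rest contributes $O(\alpha^{-4}e^{-t/(4Kt_0)})$. ∎

Choose a multiple $T$ of $\tau$ with $T\asymp K^2t_0L$, and write $P=P_T$. Proposition D.4 and Lemma E.1 give
$$\big|(P(x,\cdot)-\nu)_+\big|\le\tfrac14,\qquad\|P^{k+1}-P^k\|\lesssim K^2/k .\tag{E.1}$$

Take $Y$ from Lemma B.2. Let $m$ be the integer part of a large constant times $\lambda^2$. We may assume that $m\vartheta|\nu|\le1/100$, since otherwise the theorem is trivial for suitable $p$.

Write $n\alpha=NT+T'$ with $0\le T'<T$. For measurable $\varphi$ with values in $[0,1]$, define
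$$u_k=P^{N-k}P_{T'}\varphi,\qquad V=\sum_k\|u_{k+1}-u_k\|_\infty .$$
By (E.1), $V\lesssim K^2\lambda$. Put
$$d_k(x)=\mathbb E_x|u_{k+1}(X_T)-u_k(x)|,\qquad A=\sum_{k<N}\mathbb E\,d_k(Y_{kT}),$$
$$D_k(x)=\mathbb E_x|u_{k+m}(X_{mT})-u_k(x)|,\qquad B=\sum_{k\le N-m}\mathbb E\,D_k(Y_{kT}).$$
Apply (B.1) to the centered increments $u_{k+1}-u_k(Y_{kT})$, and then to the last partial period. Telescoping gives
$$|\mathbb E\varphi(Y_{n\alpha})-\mathbb E\varphi(X_{n\alpha})|\le\vartheta(A+1)+\text{negligible}.\tag{E.2}$$
It remains to bound $A$.

• **Bounding $A$ by $B$.** The sequence $u_{k+i}(X_{iT})$ is a martingale in $[0,1]$. Cauchy–Schwarz and (A7), with exponent $1+1/\lambda$, give
$$\sum_{i<m}P^id_{k+i}(x)\le\lambda\sqrt m\,D_k(x)^{\lambda/(\lambda+1)}\lesssim\lambda\sqrt m\,\big(D_k(x)+e^{-\lambda}\big).$$
By (B.1), $\mathbb E\,d_{k+i}(Y_{(k+i)T})\le2\,\mathbb E\,P^id_{k+i}(Y_{kT})$ up to a negligible term. Summing over $k$ gives $m(A-2m)\le C\lambda\sqrt m\,B+1$. By the choice of $m$,
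$$A\le B/16+3m .\tag{E.3}$$

• **Bounding $B$ by domination.** Consider the convex, $|\nu|$-Lipschitz functions
$$\Phi_k(s)=\int|s-u_{k+1}(y)|\,\nu(dy).$$
By Markov's inequality and (E.1), the set of $y$ with $|u_{k+1}(y)-u_k(x)|\le4d_k(x)$ has $\nu$-mass at least $1/4$. For these $y$,
$$\mathbb E_x|u_{k+m}(X_{mT})-u_{k+1}(y)|-|u_k(x)-u_{k+1}(y)|\ge D_k(x)-8d_k(x).$$
For every $y$, the left side is nonnegative by Jensen's inequality. Hence
$$\mathbb E_x\Phi_k\big(u_{k+m}(X_{mT})\big)-\Phi_k\big(u_k(x)\big)\ge\tfrac14D_k(x)-2d_k(x).$$

By (B.1), replacing $X$ by $Y$ on the left costs at most $2m\vartheta|\nu|D_k(x)$ plus a negligible term. Evaluate at $x=Y_{kT}$ and sum over $k$. The left side telescopes, apart from $2m$ boundary terms and the variation of $\Phi_k$ in $k$. Therefore
$$\tfrac14B-2A-2m\vartheta|\nu|B\lesssim m|\nu|(1+V).$$

Together with (E.3), this gives $A\lesssim m|\nu|(1+V)$. By (E.2), the laws of $Y_{n\alpha}$ and $X_{n\alpha}$ are within
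$$C\alpha^{1/28}\lambda^{p(d)}/(1-\mu)$$
in total variation. Couple them maximally. Since $|x_n-Y_{n\alpha}|\le\alpha^{9/10}$ outside a negligible event, Theorem 4.1 follows. ∎
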